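# Maximum Biclique Search Is as Hard as 3-SAT: An Exact Reduction of Linear Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum edge biclique problem asks for a complete bipartite subgraph with the most edges. Bicliques correspond to vertex covers of the bipartite complement, and a minimum such cover is easy to find, so the whole difficulty lies in balancing the two sides. In this paper, we show that this one global condition encodes vertex cover in arbitrary graphs with only a constant loss in size. Given a graph $H$ with $N$ vertices and edges in total, we construct in polynomial time an integer $\kappa=O(N)$ and a bipartite graph on $O(N)$ vertices whose maximum biclique has exactly $(\kappa-\mathrm{vc}(H))^2$ edges. Every vertex of this graph has at most three non-neighbors on the opposite side. Consequently, maximum biclique search, measured by the number of missing edges, has the same running-time exponent as 3-SAT, measured by the number of clauses, up to constant factors. The reduction also preserves gaps. Under the Satisfiability Hypothesis, there is a constant $c>0$ such that for every fixed $0<\varepsilon<1$, time $2^{O(n^{1-\varepsilon})}$ does not suffice for approximation ratio $n^{c\varepsilon}$ on $n$-vertex bipartite graphs. It does suffice for ratio $n^{\varepsilon}$. Our main tool is a constant-rate code whose short parity checks read nearly pairwise independent positions. We obtain it from Maeda's codes of Siegel modular forms.

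## 1 INTRODUCTION

Bipartite graphs record who bought, rated or wrote what. A biclique in such a graph is a group of users who share a group of items, and bicliques with many edges are used to detect fraud and to form recommendations [4, 21]. Finding one with the most edges is NP-hard [32].

A recent paper [4] gives branching algorithms for this problem that take time $O(m\cdot1.348^n)$ and $O(m\cdot1.381^n)$ on graphs with $n$ vertices and $m$ edges. It identifies dense graphs as the bottleneck and treats them through vertex covers of the sparse complement, with direct rules when the complement is a path or a cycle. It also observes that a *minimum* vertex cover of the complement, which solves the clique problem in general graphs, need not give a maximum biclique.

This observation raises a basic question. Minimum vertex cover is polynomial in bipartite graphs, so the only obstacle is a single number, the balance between the sides. Can one global condition be as hard as a linear number of independent local constraints? If not, dense instances might admit much faster algorithms than 3-SAT does, at least for approximate answers.

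The standard reductions do not settle this. Those for the exact problem square the instance size [24, 32], and the worst-case inapproximability results [3, 19, 23] exclude only running times far below exponential. Moreover, the subexponential algorithms for 3-SAT announced in 2026 [11, 29] save only polylogarithmic factors in the exponent. A comparison at that precision needs a reduction of linear size.

**Contributions.** We give such a reduction. Write $\omega(G)$ for the number of edges in a maximum biclique of $G$, and $\mathrm{vc}(H)$ for the size of a minimum vertex cover of $H$. Our results are as follows.

*An exact reduction of linear size.* The following theorem is unconditional.

**THEOREM 1.1.** *There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a graph $H$ with $N\ge1$ vertices and edges in total, it outputs an integer $\kappa\in[2N,CN]$ and a bipartite graph $G$ with at most $CN$ vertices. Every vertex of $G$ has at most three non-neighbors on the opposite side, and*
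$$\omega(G)=(\kappa-\mathrm{vc}(H))^2 .$$
*Some maximum biclique of $G$ has two equal sides.*

Three non-neighbors are needed unless P = NP. With two, the complement consists of paths and cycles, and dynamic programming lists all feasible pairs of side sizes.

*An equivalence with 3-SAT.* Let $f(x)\ge\log x$ be nondecreasing with $f(2x)=O(f(x))$. Then 3-SAT with $s$ clauses is solvable in time $2^{O(f(s))}$ if and only if maximum biclique search with $\overline m$ missing edges is solvable in time $2^{O(f(\overline m))}n^{O(1)}$ (Theorem 5.1).

*The cost of approximation.* Assume the Satisfiability Hypothesis (Section 2). Then the best ratio achievable on general bipartite graphs in time $2^{O(n^{1-\varepsilon})}$ lies between $n^{c\varepsilon}$ and $n^{\varepsilon}$, for an absolute constant $c>0$. Some constant ratio is already out of reach in that time with three non-neighbors per vertex (Theorem 5.2).

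*A new way to force consistency.* We show that one balance condition can force a linear number of local consistency conditions, given a code whose checks mix well (Section 3). We then prove that such codes exist with constant rate (Section 4). The method also applies to minimum bisection (Theorem 5.3).

Our constants are very large, and the reduction uses a fixed finite table whose existence we prove but which we do not compute. The results concern worst-case asymptotics, so we report no experiments.

## 2 PROBLEM DEFINITION

Let $G=(U,V,E)$ be a bipartite graph with $n=|U|+|V|$. Its complement $\overline G$ has edge set $(U\times V)\setminus E$, of size $\overline m$.

**Definition 1 (Biclique).** A pair $(A,B)$ with $A\subseteq U$ and $B\subseteq V$ is a biclique if $A\times B\subseteq E$. Its *sum* is $\Sigma=|A|+|B|$ and its *skew* is $\Delta=|A|-|B|$.

Thus $(A,B)$ is a biclique exactly when $A\cup B$ is independent in $\overline G$. Its number of edges satisfies
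$$4|A||B|=\Sigma^2-\Delta^2. \tag{1}$$

**Problem Definition:** Given $G$, find a biclique maximizing $|A||B|$. An algorithm has ratio $R$ if it always finds a biclique with at least $\omega(G)/R$ edges. The version in [4, 21] also requires $|A|\ge\tau_U$ and $|B|\ge\tau_V$. The formula in Theorem 1.1 holds for it whenever $\tau_U,\tau_V\le N$.

**The Satisfiability Hypothesis (SH).** For no $\varepsilon>0$ can 3-SAT with $s$ clauses be decided in time $2^{O(s^{1-\varepsilon})}$. This hypothesis goes back to Stearns and Hunt [36], and it is not contradicted by the recent algorithms [26]. All algorithms in this paper are deterministic.

### 2.1 The Obstacle to Small Reductions

Independent sets in a bipartite graph can reward two Boolean variables for being true together [35]. They cannot reward two variables for being different, and so they cannot express a negation. The usual remedy is to introduce separate variables for $x$ and $\neg x$ and to require that half of all variables be true. A solution can then cheat by making both copies true in some places and neither in others.

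The reductions in [24, 32] control the chosen set by using a vertex for each *pair* of variables or input vertices, which makes them quadratic. We replace the set of all pairs by linearly many parity checks.

## 3 A CODE-BASED REDUCTION FRAMEWORK

In this section, we prove Theorem 1.1 from the existence of suitable codes. We first encode vertex cover as a Boolean program with one balance condition, and then turn the program into a graph.

We may assume that $H$ has maximum degree three. Indeed, replacing a vertex by a path $v'v''v'''$ and dividing its edges between $v'$ and $v'''$ raises $\mathrm{vc}$ by exactly one, and $O(N)$ such steps suffice. The known increase is subtracted from $\kappa$ at the end.

### 3.1 Mixing Codes

A *check* on an index set $I$ is a tuple $(i_1,\dots,i_r)\in I^r$. A vector $x\in\mathbb F_p^I$ satisfies it if $x_{i_1}+\dots+x_{i_r}=0$. The following theorem is proved in Section 4.

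**THEOREM 3.1.** *There are an odd prime $p$ and integers $d_0\ge1$ and $3\le r\le p^2$ such that, given $N$, one can construct in time $N^{O(1)}$ a set $I$ of size $O(N)$ and a list of checks with the following properties.*

1. *(Regularity) Every index occurs exactly $d_0$ times in each of the $r$ positions.*
2. *(Mixing) For all $j\ne j'$ and all $f:I\to\mathbb R$ of mean zero, a uniformly random check satisfies $\mathbb E[f(i_j)f(i_{j'})]\le p^{-7}\,\mathbb E[f^2]$.*
3. *(Rate) The space $\mathcal C$ of vectors satisfying all checks has dimension at least $N$.*

By Gaussian elimination, we identify the vertices of $H$ with indices in $I$ on which the vectors of $\mathcal C$ take all combinations of values.

### 3.2 Forcing Consistency with One Balance Condition

Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and put $\bar y=(p-1)/2$. For $i\in I$, $u\in\mathbb F_p$ and $1\le a\le p-1$, introduce a Boolean *main variable* $z_{i,u,a}$. There are $n_1=p(p-1)|I|$ of them. The *bias* of an assignment is
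$$\frac1{n_1}\Big|\sum_{z\text{ main}}(1-2z)\Big|.$$

The variables of an index are meant to hold all shifts of one code symbol in unary. Call $i$ *good* if there is $x_i\in\mathbb F_p$ such that, for all $u$ and $a$,
$$z_{i,u,a}=1\iff a\le (x_i+u)\bmod p .$$
Otherwise call $i$ *bad*.

*Example 1.* If $p$ were 3, a good index with $x_i=1$ would hold the strings 10, 11 and 00 for $u=0,1,2$. For every value of $x_i$, exactly half of the bits are ones.

Define
$$y(i,u)=\sum_a z_{i,u,a},\qquad g(i,u)=\bar y^2+\sum_a(2a-p)z_{i,u,a}.$$
The *excess* is
$$e(i,u)=g(i,u)-(y(i,u)-\bar y)^2=\sum_a(2a-1)z_{i,u,a}-y(i,u)^2.$$
It is a nonnegative integer, and it vanishes exactly when the ones in the string $(z_{i,u,a})_a$ form a prefix.

**The test score.** A *test* consists of a check $(i_1,\dots,i_r)$ and a tuple $(u_1,\dots,u_r)\in\mathbb F_p^r$. Put $y_j=y(i_j,u_j)$ and $T=\sum_jy_j$. The test *fails* if $T\not\equiv\sum_ju_j\pmod p$. Let
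$$\psi(T)=(T-r\bar y)^2-\mathbf 1\Big[T\not\equiv\sum_ju_j \pmod p\Big].$$
The score of the test is
$$\psi(T)-\sum_jg(i_j,u_j)=\sum_{j\ne j'}(y_j-\bar y)(y_{j'}-\bar y)-\mathbf 1[\text{fail}]-\sum_je(i_j,u_j). \tag{2}$$
Let $\Psi_1$ be the total score of all tests.

The square makes $\psi$ convex, which will let a bipartite graph express it. The price is the cross terms in (2). The next lemma shows that mixing makes them smaller than the penalty for cheating.

**Lemma 1.** If all indices are good and $x\in\mathcal C$, then the bias is 0 and $\Psi_1=0$. If the bias is at most $p^{-7}$ and $k$ indices are bad, then $\Psi_1\le-k$.

*Proof.* Let $\phi(i)=\mathbb E_u\,y(i,u)-\bar y$. Then $|\phi|\le\bar y$, and $\phi$ vanishes on good indices. The shifts $u_j$ are independent, so the average of a cross term in (2) is $\mathbb E[\phi(i_j)\phi(i_{j'})]$. Under the first hypothesis, $\phi=0$, no test fails and all excesses vanish. This proves the first claim.

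For the second, let $\mu=k/|I|$ and $\sigma=\mathbb E\phi$. We have $\mathbb E\phi^2\le\bar y^2\mu$ and $|\sigma|\le\bar y\mu$. Also, $|\sigma|$ equals $\bar y$ times the bias, so $|\sigma|\le\bar yp^{-7}$. Regularity and mixing, applied to $\phi-\sigma$, give
$$\mathbb E[\phi(i_j)\phi(i_{j'})]\le\sigma^2+p^{-7}\,\mathbb E\phi^2\le2p^{-7}\bar y^2\mu .$$
There are fewer than $p^4$ cross terms, and $\bar y^2\le p^2/4$. Hence their sum averages at most $\mu/(2p)$.

Now fix a check whose first index $i_1$ is bad, and fix $u_2,\dots,u_r$. If $e(i_1,u)>0$ for some $u$, then the choice $u_1=u$ is penalized by at least one. Otherwise, since $i_1$ is bad, $y(i_1,u)-u$ is not constant modulo $p$. The test then fails for some choice of $u_1$. A fraction $\mu$ of the checks have a bad first index, so the average penalty is at least $\mu/p$.

The average score is therefore at most $-\mu/(2p)$. There are $d_0|I|p^r$ tests, so $\Psi_1\le-d_0p^{r-1}k/2\le-k$. □

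**The cover score.** For a vertex $v$ of $H$, put $c_v=z_{v,1,1}$ and $o_v=z_{v,0,p-1}$. If $v$ is good, then $o_v=\mathbf 1[x_v=p-1]$ and $c_v=1-o_v$. We thus have a variable together with its negation. Orient the edges of $H$ arbitrarily and define
$$\Psi_2=-\sum_{v}c_v-\sum_{(v,v')\in E(H)}o_v(1-c_{v'}).$$
Combining the two scores gives the program we need.

**Lemma 2.** One can construct in polynomial time $n_2=O(N)$ auxiliary Boolean variables, an integer $\kappa_0$, and an even number $M=O(N)$ of *terms* of the forms $z$, $1-z$ and $zz'$. Each variable occurs in at most $w_0$ terms, for a constant $w_0\ge2$. The sum $\Phi$ of the terms has the following properties.

1. Some assignment of bias 0 has $\Phi=2(\kappa_0-\mathrm{vc}(H))$.
2. Every assignment of bias at most $p^{-7}$ has $\Phi\le2(\kappa_0-\mathrm{vc}(H))$.

*Proof.* Take a minimum vertex cover, and choose $x\in\mathcal C$ with $x_v=p-1$ exactly for the vertices outside it. The corresponding assignment has bias 0 and $\Psi_1+\Psi_2=-\mathrm{vc}(H)$.

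Now take any assignment with bias at most $p^{-7}$ and $k$ bad indices. Form a cover from the bad vertices, the vertices with $c_v=1$, and one endpoint of each remaining edge. A remaining edge has two good endpoints with $c_v=c_{v'}=0$, so it contributes $-1$ to $\Psi_2$. Hence $\mathrm{vc}(H)\le k-\Psi_2$, and Lemma 1 gives $\Psi_1+\Psi_2\le-\mathrm{vc}(H)$.

It remains to express $\Psi_1+\Psi_2$ by terms. The second differences $\psi_\theta=\psi(\theta+1)-2\psi(\theta)+\psi(\theta-1)$ lie in $\{0,2,3\}$. For integers $0\le T\le r(p-1)$, we have
$$\psi(T)=\psi(0)+(\psi(1)-\psi(0))T+\sum_{\theta=1}^{r(p-1)}\psi_\theta\max_{\zeta\in\{0,1\}}\zeta\,(T-\theta).$$
Introduce one auxiliary variable $\zeta$ for each test and each $\theta$. Both $T$ and $g$ are affine in the main variables. So $\Psi_1+\Psi_2$ is the maximum, over the auxiliary variables, of an integer quadratic polynomial whose quadratic coefficients are nonnegative.

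Write each monomial $-z$ as $(1-z)-1$, and call the resulting constant term $-\kappa_0$. List every other term with twice its multiplicity. The maximum of $\Phi$ over the auxiliary variables is then $2(\Psi_1+\Psi_2+\kappa_0)$, which proves both properties. The size bounds follow from regularity and the degree bound on $H$. □

### 3.3 Blocks with Three Non-Neighbors

We next represent a variable by a subgraph of $\overline G$ that behaves like one heavy bit. For $w\ge2$, take a grid of *nodes* with rows $1,\dots,w$ and columns $0,\dots,w$. Make every row a directed cycle, and make every column except column 0 a directed cycle. The nodes of column 0 are the *ports*.

The *block of width $w$* has two vertices $x^U\in U$ and $x^V\in V$ for each node $x$. Its edges in $\overline G$ are $x^Ux^V$ for each node and $x^Vx'^U$ for each arc $x\to x'$. Given a biclique $(A,B)$, label a node 0 if $x^U\in A$, label it 1 if $x^V\in B$, and call it *blank* otherwise.

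**Lemma 3.** If a block has $d$ blank nodes, there is a value $z\in\{0,1\}$ such that all but at most $d$ rows are labeled $z$ throughout.

*Proof.* This is trivial if $d\ge w$. Otherwise, one of the columns $1,\dots,w$ has no blank node. No arc goes from label 1 to label 0, so a directed cycle without blanks has a constant label. That column therefore has a constant label $z$. Every row without blanks meets the column and so is labeled $z$. At most $d$ rows contain a blank. □

### 3.4 Implementation of the Reduction

Algorithm 1 assembles the graph. It uses a constant $w_1\ge w_0$, which is fixed in the proof below. Put $b_0=w_0(w_0+1)$ and $b_1=w_1(w_1+1)$.

> **Algorithm 1: The reduction**
>
> **Input:** A graph $H$ of maximum degree three
> **Output:** The complement $\overline G$ and the integer $\kappa$
>
> 1. Construct the terms of Lemma 2.
> 2. Create a block of width $w_1$ for each main variable and a block of width $w_0$ for each auxiliary variable.
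> 3. For each term $z$ or $zz'$, add a vertex to $V$. Join it to $x^U$ for one unused port $x$ of each variable in the term.
> 4. For each term $1-z$, add a vertex to $U$. Join it to $x^V$ for one unused port $x$ of $z$.
> 5. Add a matching of $P=M+n_2b_0$ edges on new vertices.
> 6. Return $\overline G$ and $\kappa=\kappa_0+(n_1b_1+n_2b_0+P)/2$.

*Proof of Theorem 1.1.* The graph $\overline G$ has $O(N)$ vertices and maximum degree three. The numbers $b_0$, $b_1$ and $P$ are even, so $\kappa$ is an integer. Put $\Sigma^*=2(\kappa-\mathrm{vc}(H))$. Since $\Phi\ge0$, Lemma 2(1) gives $\Sigma^*\ge n_1b_1\ge4N$. Also $\Sigma^*=O(N)$, which gives the stated bounds on $\kappa$.

*A biclique with sum $\Sigma^*$ and skew 0.* Take the assignment in Lemma 2(1). Label every node with the value of its variable, and take the vertices of all true terms. The main blocks have total skew 0. The auxiliary blocks and term vertices have an even total skew, of absolute value at most $P$. Choose one endpoint of each matching edge so as to cancel it. The result has sum $\Sigma^*$ and skew 0.

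*No biclique has more edges.* Suppose that $4|A||B|>(\Sigma^*)^2$. By (1), $\Sigma>\Sigma^*$. Give each variable the value supplied by Lemma 3. We first show that this assignment has small bias.

Let $d$ be the number of blanks in main blocks. Everything outside the main blocks contributes at most $2P$ to $\Sigma$, so
$$n_1b_1\le\Sigma^*<\Sigma\le n_1b_1-d+2P .$$
Hence $d\le2P$, and (1) gives $\Delta^2<\Sigma^2-(\Sigma^*)^2\le4P(n_1b_1+P)$. By Lemma 3, the skew of a main block with value $z$ and $d_z$ blanks is within $2(w_1+1)d_z$ of $b_1(1-2z)$. Summing over the main blocks,
$$n_1b_1\cdot\text{bias}\le|\Delta|+2(w_1+1)d+2P\le2\sqrt{P(n_1b_1+P)}+(4w_1+6)P .$$
The ratio $P/n_1$ is bounded by a constant that does not depend on $w_1$. So the bias is $O(1/w_1)$, and we fix $w_1$ to make it at most $p^{-7}$.

Now consider a chosen term vertex whose term is false. It is attached to a port that does not carry the value of its block. Each row has one port, and each port serves at most one term. By Lemma 3, the number of such term vertices is at most the total number of blanks in all blocks. Each blank lowers the contribution of its block to $\Sigma$ by one. Therefore
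$$\Sigma\le n_1b_1+n_2b_0+P+\Phi\le\Sigma^*,$$
where the last step is Lemma 2(2). This is a contradiction. □

## 4 THE CONSTRUCTION OF MIXING CODES

In this section, we prove Theorem 3.1. Mixing requires many more checks than indices, so the rate cannot come from counting equations. We take it from a theorem of Maeda on modular forms. The checks come from rational curves on which these forms have low degree, and our task is to choose the curves so that they mix.

### 4.1 Known Results

We work over $\overline{\mathbb F}_p$ with $p>5$. Fix a supersingular elliptic curve $E_0$. Then $\mathcal O=\mathrm{End}(E_0)\otimes\mathbb Z_p=\mathrm{End}(E_0[p^\infty])$ is the maximal order of the quaternion division algebra $\mathbb D$ over $\mathbb Q_p$. Its residue field is $\mathbb F_{p^2}$. An abelian variety of dimension at least two is *superspecial* if it is isomorphic to a power of $E_0$. A *$p$-quasi-isogeny* is an isogeny of $p$-power degree divided by a power of $p$.

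For $\ell\ge1$, let $\mathcal A_\ell$ be the fine moduli scheme of principally polarized abelian varieties of dimension 48, equipped with a symplectic basis of the 3-torsion and a Lagrangian direct summand of the $5^\ell$-torsion. Let $\mathcal H$ be its Hodge line bundle, and let $\mathcal P_\ell$ be its finite set of superspecial points.

**Fact 1** (Maeda [22, Theorem 1.1], with genus 48 and weight 49). For every sufficiently large prime $p$, there are $\rho>0$ and $\ell_0$ such that for all $\ell\ge\ell_0$, evaluation of the sections of $\mathcal H^{49}$ at $\mathcal P_\ell$ has rank at least $\rho|\mathcal P_\ell|$.

**Fact 2** (Moret-Bailly [27]; see also [18]). The surface $S=E_0^2$ has a polarization with kernel $\alpha_p\times\alpha_p$. The quotients of $S$ by the subgroups $\alpha_p$ of this kernel form an abelian scheme $\mathcal S$ over $\mathbb P^1$, and the polarization descends to a principal polarization of $\mathcal S$. The Hodge line bundle of $\mathcal S$ has degree $p-1$, and exactly $p^2+1$ fibers are superspecial.

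**Fact 3** ([17]). Polarizations of a power of $E_0$ correspond to positive definite hermitian matrices over $\mathrm{End}(E_0)$, and principal ones to invertible such matrices. Any two positive definite hermitian matrices of the same size are equivalent over $\mathrm{End}(E_0)\otimes\mathbb Q$. Any two invertible hermitian matrices of the same size over $\mathcal O$ are equivalent over $\mathcal O$.

**Fact 4** ([34, Chapter 6]). Let $Y$ be an abelian scheme over a variety in characteristic $p$. Every quasi-isogeny from $Y[p^\infty]$ to another $p$-divisible group comes from a $p$-quasi-isogeny from $Y$ to an abelian scheme, unique up to isomorphism.

**Fact 5** ([16, 33]). Let $\mathbf G$ be a $\mathbb Q$-form of $\mathrm{Sp}_{96}$ with $\mathbf G(\mathbb R)$ compact and $\mathbf G(\mathbb Q_p)$ noncompact. Let $\mathbb A^p$ denote the finite adeles away from $p$.

- (a) Strong approximation: $\mathbf G(\mathbb Q)$ is dense in $\mathbf G(\mathbb A^p)$.
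- (b) The elements of $\mathbf G(\mathbb Q)$ that lie in a given compact open subgroup of $\mathbf G(\mathbb A^p)$ form a discrete cocompact subgroup of $\mathbf G(\mathbb Q_p)$.
- (c) Howe–Moore: in a unitary representation of $\mathbf G(\mathbb Q_p)$ without nonzero invariant vectors, all matrix coefficients vanish at infinity.

From now on, fix a prime $p>1200$ for which Fact 1 holds, and put
$$r=49\cdot24\,(p-1)+3\le p^2 .$$

### 4.2 Points and Lines

Let $Y=S^{24}$ with the product polarization $\eta$. Let $\mathbf G$ be the $\mathbb Q$-group of self-quasi-isogenies of $Y$ that preserve $\eta$, and put $J=\mathbf G(\mathbb Q_p)$.

A *marking* of a principally polarized variety, or of a family of them, is a $p$-quasi-isogeny $\iota$ from $Y$ that pulls the polarization back to $\eta$. By Fact 4, $J$ acts on marked objects. The object $hX$ has the same polarized $p$-divisible group as $X$, with $\iota[p^\infty]$ replaced by $\iota[p^\infty]h^{-1}$. By Fact 3, this action is transitive on marked superspecial varieties. The same statements hold with $S$ in place of $Y$, for a group that we call $J_1$.

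Choose distinct points $t_1,\dots,t_r$ of the affine line at which $\mathcal S$ is superspecial. The quotient maps from $S$ mark these fibers, and the markings have distinct kernels. Let $K_1\subset J_1$ be the stabilizer of $\mathcal S_{t_1}$. Then $\mathcal S_{t_j}=\beta_j\mathcal S_{t_1}$ for elements $\beta_j\in J_1$ with
$$\beta_1=1,\qquad \beta_j^{-1}\beta_{j'}\notin K_1\quad(j\ne j'). \tag{3}$$

Let $\mathcal X$ be the 24-fold fiber product of $\mathcal S$ over $\mathbb P^1$. Let $K\subset J$ be the stabilizer of $\mathcal X_{t_1}$, and put $\delta_j=\mathrm{diag}(\beta_j,\dots,\beta_j)\in J$. Then $\mathcal X_{t_j}=\delta_j\mathcal X_{t_1}$, and the marked superspecial varieties form the set $J/K$.

Fact 3 describes these groups concretely. The group $J_1$ is the isometry group of the form $\bar x_1y_2+\bar x_2y_1$ on $\mathbb D^2$, and $K_1$ is the stabilizer of $\mathcal O^2$. The groups $J$ and $K$ are the corresponding groups for the orthogonal sum of 24 such planes. In particular $J$ is noncompact, and Fact 5 applies to $\mathbf G$.

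Fix a symplectic basis of $Y[3]$. Let $\Gamma\subset\mathbf G(\mathbb Q)$ consist of the $p$-quasi-isogenies that act trivially on $Y[3]$. For $\gamma\in\Gamma$, the object $\gamma X$ is the same polarized variety as $X$, with marking $\iota\gamma^{-1}$. Let $\Omega_\ell$ be the set of Lagrangian direct summands of $Y[5^\ell]$. A marking transports the fixed basis and any $\Lambda\in\Omega_\ell$ to $X$, so a pair $(X,\Lambda)$ defines a point of $\mathcal A_\ell$.

The next lemma is the standard description of superspecial points, in the form that we need.

**Lemma 4.** The group $\Gamma$ acts freely on $J/K$ and transitively on $\Omega_\ell$, and $\mathcal P_\ell=\Gamma\backslash(J/K\times\Omega_\ell)$.

*Proof.* An automorphism of a polarized abelian variety that fixes the 3-torsion is trivial, by Serre's lemma. This gives freeness. The group $\mathbf G(\mathbb A^p)$ is the full symplectic group of the rational prime-to-$p$ Tate module of $Y$, so Fact 5(a) gives transitivity.

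Let $X$ be a superspecial point. By Fact 3, some quasi-isogeny $Y\to X$ respects the polarizations. The group $\mathbf G(\mathbb A^p)$ acts transitively, with open stabilizers, on self-dual lattices with a symplectic basis modulo 3. By Fact 5(a), we may therefore adjust the quasi-isogeny to a marking that respects the bases of the 3-torsion. Two such markings differ by an element of $\Gamma$. □

Put $K^+=\bigcap_j\delta_jK\delta_j^{-1}$, an open subgroup of $K$. Define the set of *lines* by
$$\mathcal L_\ell=\Gamma\backslash(J/K^+\times\Omega_\ell).$$
The $j$-th point of the line $(hK^+,\Lambda)$ is $(h\delta_jK,\Lambda)$.

By Fact 5(b), we can choose finitely many representatives $X_1,\dots,X_\nu$ for $\Gamma\backslash J/K$ and $h_1,\dots,h_{\nu'}$ for $\Gamma\backslash J/K^+$. Write $h_i\mathcal X_{t_j}=\gamma_{ij}X_{k(i,j)}$ with $\gamma_{ij}\in\Gamma$. By freeness,
$$\mathcal P_\ell=\{1,\dots,\nu\}\times\Omega_\ell,\qquad \mathcal L_\ell=\{1,\dots,\nu'\}\times\Omega_\ell,$$
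and the $j$-th point of the line $(i,\Lambda)$ is
$$v_j=(k(i,j),\ \gamma_{ij}^{-1}\Lambda). \tag{4}$$
Fix a basis of the Hodge line of each $X_k$. A section $F$ of $\mathcal H^{49}$ then has a value $F(v)\in\overline{\mathbb F}_p$ at each point $v$. These values satisfy two equations on every line.

**Lemma 5.** There are nonzero constants $c_{ij}\in\overline{\mathbb F}_p$, independent of $\ell$ and $\Lambda$, such that every section $F$ of $\mathcal H^{49}$ and every line $(i,\Lambda)$ satisfy
$$\sum_jc_{ij}F(v_j)=0,\qquad\sum_jc_{ij}t_jF(v_j)=0. \tag{5}$$

*Proof.* The family $h_i\mathcal X$, together with $\Lambda$, defines a morphism $\mathbb P^1\to\mathcal A_\ell$ that sends $t_j$ to $v_j$. This family has the same $p$-divisible group as $\mathcal X$, and hence the same Hodge line bundle. By Fact 2, that bundle has degree $24(p-1)$. After we trivialize it on the affine line, $F$ pulls back to a polynomial $Q$ of degree at most $49\cdot24(p-1)=r-3$.

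The identification of the fiber at $t_j$ with $X_{k(i,j)}$ involves neither $\ell$ nor $\Lambda$. So $Q(t_j)$ equals $F(v_j)$ times a nonzero constant that depends only on $i$ and $j$. By Lagrange interpolation, every polynomial $Q_1$ of degree at most $r-2$ satisfies
$$\sum_j \frac{Q_1(t_j)}{\prod_{j'\ne j}(t_j-t_{j'})}=0.$$
Apply this to $Q(t)$ and to $tQ(t)$. □

### 4.3 The Mixing Bound

We now explain the product of 24 surfaces. The length of a check grows linearly with the number of factors, whereas the correlation between two of its points decays exponentially. The proof uses the standard spectral argument for Kazhdan's property (T), multiplied over commuting subgroups as in Oh [28].

**Lemma 6.** Let $\pi$ be a unitary representation of $J$ without nonzero invariant vectors, and let $f$ be a $K$-invariant vector. If $\beta\in J_1\setminus K_1$ and $\delta=\mathrm{diag}(\beta,\dots,\beta)$, then
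$$|\langle\pi(\delta)f,f\rangle|\le(2/p)^8\|f\|^2 .$$

*Proof.* The left side depends only on the double coset $K\delta K$. We proceed in three steps.

(1) *Diagonal form.* The entries of $\beta^{-1}$ are conjugates of the entries of $\beta$. Since $\beta\notin K_1$, some entry therefore has absolute value greater than one. The coordinate swap lies in $K_1$, so we may assume that
$$\beta=\begin{pmatrix}d&x\\y&*\end{pmatrix},\qquad |d|>1,\quad |d|\ge|x|,|y| .$$
The first column is isotropic, so $yd^{-1}$ has trace zero and $\left(\begin{smallmatrix}1&0\\-yd^{-1}&1\end{smallmatrix}\right)\in K_1$. Multiplying $\beta$ on the left by this matrix gives an upper triangular isometry, namely
$$\begin{pmatrix}d&0\\0&\bar d^{-1}\end{pmatrix}\begin{pmatrix}1&d^{-1}x\\0&1\end{pmatrix}.$$
The last factor lies in $K_1$. Thus $K_1\beta K_1$ contains $\mathrm{diag}(d,\bar d^{-1})$ and, by swapping, $\mathrm{diag}(\bar d^{-1},d)$.

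(2) *Eight commuting factors.* Embed $\mathrm{GL}_{24}(\mathbb D)$ in $J$ by letting it act on the first coordinates of the 24 planes, and by its inverse conjugate transpose on the second coordinates. Then $\mathrm{GL}_{24}(\mathcal O)\subset K$. By step (1), $K\delta K$ contains $g_1\cdots g_8$, where $g_k=\mathrm{diag}(\bar d^{-1},d,d)$ lies in the $k$-th diagonal copy of $\mathrm{GL}_3(\mathbb D)$.

Let $\Pi_k$ be the orthogonal projection onto the vectors fixed by the $k$-th copy of $\mathrm{GL}_3(\mathcal O)$. Operators from different copies commute, and $\Pi_kf=f$. So it suffices to prove that $\|\Pi_k\pi(g_k)\Pi_k\|\le2/p$.

(3) *One factor.* Inside $\mathrm{GL}_3(\mathbb D)$, consider the abelian subgroup of matrices $\left(\begin{smallmatrix}I_2&x\\0&1\end{smallmatrix}\right)$ with $x\in\mathbb D^2$. Through the reduced trace of $\xi x$, its characters are indexed by row vectors $\xi\in\mathbb D^2$. Let $\mathcal E$ be its projection-valued spectral measure. The subgroup is closed and noncompact, so $\mathcal E(\{0\})=0$ by Fact 5(c). An element $\mathrm{diag}(L,a)$ with $L\in\mathrm{GL}_2(\mathbb D)$ moves the spectrum by $\xi\mapsto a\xi L^{-1}$.

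A nonzero $\xi$ has a *direction* in $\mathbb P^1(\mathbb F_{p^2})$, obtained by scaling it on the left to a primitive vector and reducing. The group $\mathrm{GL}_2(\mathcal O)$ permutes the $p^2+1$ directions transitively. Hence, if $Z$ is the set of vectors with one given direction and $f_1$ is in the range of $\Pi_k$, then
$$\|\mathcal E(Z)f_1\|=\|f_1\|/\sqrt{p^2+1}\le\|f_1\|/p .$$
Two such sets are $Z_1=\{|\xi_1|>|\xi_2|\}$ and $Z_2=\{|\xi_1|<|\xi_2|\}$. The element $g_k$ multiplies $|\xi_1|$ by $|d|^2>1$ and preserves $|\xi_2|$. So it maps every nonzero vector outside $Z_2$ into $Z_1$. For $f_1,f_2$ in the range of $\Pi_k$, we obtain
$$|\langle\pi(g_k)f_1,f_2\rangle|\le\|\mathcal E(Z_2)f_1\|\,\|f_2\|+\|f_1\|\,\|\mathcal E(Z_1)f_2\|\le\frac2p\|f_1\|\,\|f_2\| .$$
This completes the proof. □

**Lemma 7.** On a uniformly random line, each point $v_j$ is uniform in $\mathcal P_\ell$. If $j\ne j'$ and $f:\mathcal P_\ell\to\mathbb R$ has mean zero, then $|\mathbb E[f(v_j)f(v_{j'})]|\le p^{-7}\,\mathbb E[f^2]$.

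*Proof.* The compact space $\mathcal Z=\Gamma\backslash(J\times\Omega_\ell)$ has a probability measure that is invariant under right translation by $J$. By Lemma 4, this action is transitive. So the mean-zero functions in $L^2(\mathcal Z)$ form a representation $\pi$ without nonzero invariant vectors.

By freeness, the measure projects to the uniform measures on $\mathcal P_\ell=\mathcal Z/K$ and on $\mathcal L_\ell=\mathcal Z/K^+$. Thus $v_j$ is the class of $z\delta_j$ for a random $z\in\mathcal Z$, and it is uniform. Moreover,
$$\mathbb E[f(v_j)f(v_{j'})]=\langle\pi(\delta_j^{-1}\delta_{j'})f,f\rangle .$$
Now apply (3) and Lemma 6. Since $p>256$, we have $(2/p)^8\le p^{-7}$. □

### 4.4 Implementation Details

*Proof of Theorem 3.1.* Let $\mathbb F_q$ be a finite field containing all $t_j$ and $c_{ij}$. It does not depend on $\ell$. Given $N$, take the least $\ell\ge\ell_0$ with $\rho|\mathcal P_\ell|\ge N$. The ratio $|\Omega_{\ell+1}|/|\Omega_\ell|$ is a fixed power of 5, so $|\mathcal P_\ell|=O(N)$ and $5^\ell=O(N)$.

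Put $I=\mathcal P_\ell\times\mathbb F_q$. For each line $(i,\Lambda)$ and each pair $(a_0,a_1)\in\mathbb F_q^2$, form the check whose $j$-th index is
$$\big(v_j,\ c_{ij}(a_0+a_1t_j)\big).$$

*Regularity.* By Lemma 7, the $j$-th index of a random check is uniform in $I$. So regularity holds with $d_0=q\nu'/\nu$.

*Mixing.* Given the line, the second coordinates in two different positions are independent and uniform, because $t_j\ne t_{j'}$. Hence $\mathbb E[f(i_j)f(i_{j'})]$ is unchanged when $f$ is replaced by its average over the second coordinate. Averaging does not increase $\mathbb E[f^2]$, so Lemma 7 applies.

*Rate.* By Fact 1 and Lemma 5, the linear system (5) has a solution space of dimension at least $N$ over $\overline{\mathbb F}_p$. The same is then true over $\mathbb F_q$. A solution $F$ over $\mathbb F_q$ gives the vector $x_{(v,a)}=\mathrm{Tr}_{\mathbb F_q/\mathbb F_p}(aF(v))$, which satisfies every check. The map $F\mapsto x$ is injective and $\mathbb F_p$-linear.

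*Running time.* The algorithm stores $p,q,\nu,\nu',\ell_0$, a rational value of $\rho$, and the tables $k(i,j)$, $t_j$ and $c_{ij}$. By (4), the only other information it needs is the action of the $\nu'r$ elements $\gamma_{ij}$ on $Y[5^\ell]\cong(\mathbb Z/5^\ell)^{96}$. This is a constant number of symplectic matrices modulo $5^\ell$, so there are $N^{O(1)}$ candidates.

For each candidate, the algorithm builds the checks and tests the three properties. Mixing amounts to positive semidefiniteness of rational matrices, and the rate is a rank computation, so each test takes polynomial time. We have shown that some candidate passes. □

## 5 FURTHER CONSEQUENCES

This section derives the equivalence with 3-SAT, the bounds for approximation, and the extension to bisection.

**Exact search.** Since Theorem 1.1 loses only a constant factor in size, running times transfer in both directions.

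**THEOREM 5.1.** *Let $f(x)\ge\log x$ be nondecreasing with $f(2x)=O(f(x))$. The following statements are equivalent.*

1. *3-SAT with $s$ clauses is solvable in time $2^{O(f(s))}$.*
2. *Maximum biclique search, with arbitrary size constraints, is solvable in time $2^{O(f(\overline m))}n^{O(1)}$.*
3. *Maximum biclique search with at most three non-neighbors per vertex is solvable in time $2^{O(f(n))}$.*

*Proof.* Assume (1). Vertices without non-neighbors can be added to any biclique, and at most $2\overline m$ vertices remain. Bits can be counted by circuits of linear size. So the existence of a biclique with prescribed side sizes among the remaining vertices is expressed by a 3-CNF formula with $O(\overline m)$ clauses. Trying all pairs of sizes and using self-reduction gives (2).

Statement (2) implies (3), since $\overline m\le3n/2$ in that case. Finally, the textbook reduction from 3-SAT to vertex cover produces $O(s)$ vertices and edges. So (3) implies (1) by Theorem 1.1. □

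**Approximate search.** Because $\kappa=O(N)$, an additive gap of $\Omega(N)$ in the vertex cover number becomes a constant multiplicative gap in $\omega$. We amplify it with the derandomized graph products of Alon, Feige, Wigderson and Zuckerman [2].

We use the following bounds [15, Theorems 3.6 and 3.9]. Suppose that all nontrivial normalized eigenvalues of a regular graph have absolute value at most $\lambda$. Then a random walk of $t$ steps stays inside a set of density $a$ with probability at most $(a+\lambda)^t$. If $a>6\lambda$, the probability is at least $(a-2\lambda)^{t+1}$. For each fixed $\lambda>0$, such graphs of constant degree can be constructed for all large sizes [1].

**THEOREM 5.2.** *There are constants $\gamma,c>0$ such that the following hold for every fixed $0<\varepsilon<1$.*

1. *Under SH, ratio $1+\gamma$ cannot be achieved in time $2^{O(n^{1-\varepsilon})}$, even with at most three non-neighbors per vertex.*
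2. *Under SH, ratio $n^{c\varepsilon}$ cannot be achieved in that time on general bipartite graphs.*
3. *Ratio $n^{\varepsilon}$ can be achieved in that time.*

*Proof.* We start from Dinur's PCP of quasi-linear size [12] and the linear-size reductions of [31]. From a formula with $s$ clauses, they produce a graph $H$ of size $N$, where $s\le N\le s(\log s)^{O(1)}$, and an integer $k\le N$. If the formula is satisfiable, then $\mathrm{vc}(H)\le k$. Otherwise $\mathrm{vc}(H)\ge k+\gamma_0N$, for a constant $0<\gamma_0<1$.

Apply Theorem 1.1, with $C$ an integer, and put $\gamma=\gamma_0/C$. In the satisfiable case, $G$ has a biclique with both sides of size $\kappa-k$. In the other case, $\omega(G)\le(1-\gamma)(\kappa-k)^2$. This proves (1).

For (2), pad each side of $G$ with isolated vertices to size $n_0=CN$. Put $a=(\kappa-k)/n_0\in[1/C,1]$ and $\lambda=\gamma/(20C^2)$. On each side, place a $d$-regular expander with eigenvalue bound $\lambda$. Let $G_t$ have as its vertices the $t$-step walks on the two sides. Two walks are adjacent if every vertex of one is adjacent in $G$ to every vertex of the other.

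In the satisfiable case,
$$\omega(G_t)/(n_0d^t)^2\ge(a-2\lambda)^{2t+2}.$$
In the other case, the vertices visited by a biclique of $G_t$ form a biclique of $G$. The product of the densities of its sides is at most $(1-\gamma)a^2$, so
$$\omega(G_t)/(n_0d^t)^2\le((1-\gamma)a^2+3\lambda)^t.$$
Our choice of $\lambda$ gives $(a-2\lambda)^2\ge(1+\gamma/2)((1-\gamma)a^2+3\lambda)$. Hence the gap between the two cases is at least $(2C)^{-2}(1+\gamma/2)^t$.

Take $t=\lfloor\varepsilon\log_dN\rfloor$ and $c=\frac13\log_d(1+\gamma/2)$. Then $G_t$ has $n=O(N^{1+\varepsilon})$ vertices. The gap is $\Omega(N^{3c\varepsilon})$, which exceeds $n^{c\varepsilon}$ for large $N$. An algorithm as in (2) would therefore decide the formula in time $2^{O(N^{1-\varepsilon^2})}$, contradicting SH.

Part (3) is the folklore partition argument. Split $U$ evenly into $\lfloor n^\varepsilon\rfloor$ groups, and try every subset of every group together with its common neighborhood. One group contains at least an $n^{-\varepsilon}$ fraction of the $U$-side of a maximum biclique. □

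**Minimum bisection.** Lemma 2 does not refer to bicliques, and it applies to other problems with one balance condition.

**THEOREM 5.3.** *Given a graph $H$ with $N$ vertices and edges in total, one can construct in polynomial time an integer $\kappa'$ and a bounded-degree graph on $O(N)$ vertices whose minimum bisection has $\kappa'+4\,\mathrm{vc}(H)$ edges.*

*Proof.* As before, assume that $H$ has maximum degree three, and apply Lemma 2. For Boolean values,
$$2-2zz'=|z-1|+|z'-1|+|z-z'|,\qquad 2-2z=2|z-1|,\qquad 2-2(1-z)=2|z-0| .$$
So $2M-2\Phi$ counts the cut edges of a multigraph on the variables and two *poles* with values 0 and 1. It has at most $3M$ edges, and each variable has degree at most $2w_0$.

Replace each auxiliary variable by a clique of size $2w_0$, and each main variable by a clique of a large constant size $w$. Add $2w_0n_2$ isolated vertices. This gives $n'=n_1w+4w_0n_2$ vertices, and we choose $w$ so that $n'>4M$. Replace each pole by a bounded-degree graph on $n'$ vertices with edge expansion at least one [1]. Attach the edges of the multigraph at distinct vertices.

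The assignment in Lemma 2(1), balanced by the isolated vertices, gives a bisection with $2M-4\kappa_0+4\,\mathrm{vc}(H)\le2M$ edges.

Conversely, take a minimum bisection, and move the minority of each clique and each pole to its majority side. Moving $j$ vertices in this way removes at least $j$ internal cut edges and adds at most $j$ other cut edges. So the cut does not grow, and at most $2M$ vertices move. The two sides now differ in size by at most $4M<n'$, so the poles lie on opposite sides. The resulting assignment has bias at most $(4M+4w_0n_2)/(n_1w)$, which is at most $p^{-7}$ for large $w$. Lemma 2(2) completes the proof, with $\kappa'=2M-4\kappa_0$. □

## 6 RELATED WORKS

**Exact biclique search.** Practical methods include progressive bounding [21] and the pivot-based and cover-based branching of [4]. Binkele-Raible et al. [6] studied exponential-time algorithms for bicliques with prescribed sides. NP-hardness is due to Peeters [32], and Feige and Kogan [14] studied the hardness of the balanced version. Chen et al. [10] proved a nearly exponential lower bound under SH for *counting* maximal bicliques. For minimum bisection parameterized by the cut size, Kumabe [20] transfers lower bounds from 3-SAT through a reduction that trades the size of the parameter against exponential running time. Theorem 5.3 gives a polynomial-time reduction with a linear parameter.

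**Hardness of approximation.** Feige [13] proved that bicliques are hard to approximate under a hypothesis on random 3-SAT. Khot's quasi-random PCP [19] gave worst-case hardness through reductions of subexponential size, and Ambühl et al. [3] applied it to the edge version. We owe to these works the idea that parity tests with pseudorandom queries distinguish honest assignments from other sets of the same size. Manurangsi [23] excluded ratio $n^{1-\varepsilon}$ in polynomial time, assuming the Small Set Expansion Hypothesis and NP ⊄ BPP. For minimum bisection, Bonnet [8] recently proved NP-hardness of every constant ratio, building on [30]. The last two results give larger gaps than ours, but not nearly exponential time bounds. Bliznets et al. [7] posed exponential hardness of gap bisection as a separate hypothesis. Replacing a variable by a well-connected block is a standard device; see [5].

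**Codes with expanding checks.** Mao [25] obtained checks of length three with arbitrarily good spectral expansion, for codes whose length is polynomial in their dimension. Our reduction needs linear length, but it tolerates longer checks. The evaluation codes that we use, and their rate, are due to Maeda [22], who also used the supersingular locus for local recovery in genus two and three. Section 4 adds a system of checks in higher genus whose correlation is polynomially small in the check length.

## 7 CONCLUSION

In this paper, we showed that vertex cover in arbitrary graphs reduces exactly, and with linear size, to maximum biclique search with three non-neighbors per vertex. Exact search, measured by the number of missing edges, therefore has the same exponent as 3-SAT up to constant factors. Under SH, time $2^{O(n^{1-\varepsilon})}$ buys only a polynomial approximation ratio on general bipartite graphs. We did not determine the best constant $c$ in Theorem 5.2. It remains open whether $c$ can be taken arbitrarily close to 1, which would parallel the trade-off obtained for independent sets in [9].
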